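# Optimal Kernels for Repeatedly Sharpened Periodograms

Claude

*Autonomous unpublished manuscript*

***Abstract*—This correspondence asks which nonnegative kernel is best for smoothing a periodogram that has been sharpened one or more times. For Gaussian series with smooth spectra and a fixed sharpening schedule, kernels of equal variance give the same leading bias, so the choice rests on one variance constant. We show that an optimal kernel exists and has compact support, and that it is not the Epanechnikov kernel once any sharpening is applied. The optimal constant, which is $3/(5\sqrt5)$ without sharpening, has supremum exactly $1$ over all schedules. Its distance from $1$ has exact order $A^{-1/3}$, where $A$ is the total amount of sharpening. As $A\to\infty$, the standardized optimal kernels converge to Bohman's kernel, which up to scale is the only fixed kernel whose efficiency tends to one. The main tool is an uncertainty inequality for level sets of characteristic functions.**

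***Index Terms*—Bohman window, data sharpening, Epanechnikov kernel, optimal kernels, spectral density estimation, twicing, uncertainty principle.**

## I. Introduction

This correspondence concerns the choice of kernel for the spectral estimator of Yao and Lee [17]. Their method *sharpens* the periodogram by adding back a fraction $\alpha$ of the residuals from a pilot smooth, and then smooths the result. A full step reduces the order of the bias and multiplies the variance by a constant. Their experiments use the Epanechnikov kernel, on the ground that it is optimal for ordinary smoothing. Is it still optimal after sharpening? And if the step is repeated, how much variance must be paid when the kernel is chosen as well as possible?

Without sharpening, the optimal nonnegative kernel is classical [9], [14]. Optimal higher order kernels are known under restrictions on their sign changes [10], but that theory does not say which nonnegative kernel should be sharpened. Sharpening [5] with $\alpha=1$ coincides with twicing [15], [16], whose iterates have been studied as higher order kernels [1] and as $L_2$ boosting [4], [7], [13]. It is known that the iterates attain optimal rates [13], and that they diverge for kernels that are not positive definite, including the Epanechnikov kernel [6]. We know of no work that optimizes the underlying kernel.

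We obtain three results, all about the leading term of the risk for symmetric nonnegative kernels of finite variance. First, every sharpening schedule has an optimal kernel, which solves a nonlinear version of the equation for Epanechnikov's parabola. The parabola itself is no longer optimal, although its efficiency exceeds 93% for a single step. Second, the price of sharpening has an exact ceiling. With the best kernel, the variance is always less than $5\sqrt5/3\approx3.73$ times that of the best unsharpened estimator of the same effective bandwidth. No smaller factor works for all schedules, and we find the exact order at which the ceiling is approached. Third, the optimal kernels converge to Bohman's kernel as the amount of sharpening grows.

Bohman [3] found this kernel by minimizing the variance of a distribution whose characteristic function vanishes outside a given interval. It is also the minimum-bias window of Papoulis [12]; see [8] for higher dimensions. Kolountzakis and Révész [11, Problem 5] discuss a discrete relative in which only the number of nonzero Fourier coefficients is prescribed. These problems concern exact zeros, whereas our optimal kernels have characteristic functions that are nonzero almost everywhere. We therefore prove a lower bound for the measure of the set where a characteristic function exceeds $\epsilon$ in modulus. It has the best leading constant and the best order in $\epsilon$.

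Section II fixes notation, and Section III defines the estimators and the criterion. Section IV covers computation. Section V states the results, Section VI gives numerical values, and Section VII concludes. All proofs are in the Appendix.

## II. Background

Let $x_0,\dots,x_{N-1}$ be observations of a zero-mean stationary series with autocovariances $\gamma_k$ and spectral density $f(\omega)=(2\pi)^{-1}\sum_k\gamma_ke^{-ik\omega}$. The periodogram is

$$I(\omega)=\frac1{2\pi}\sum_{|k|<N}\hat\gamma_ke^{-ik\omega},\qquad \hat\gamma_k=\frac1N\sum_{t=0}^{N-1-|k|}x_tx_{t+|k|}.$$

A *kernel* means an even, square integrable probability density $K$ on the line with finite variance $\sigma_K^2$. Its characteristic function is denoted by $\phi$ and its $r$-fold convolution by $K^{*r}$. Smoothing with bandwidth $h$ is the operator

$$(Wg)(\omega)=\int K(u)g(\omega-hu)\,du,$$

which multiplies the $k$th Fourier coefficient of $g$ by $\phi(hk)$. This is the integral form of the smoother in [17]. We call $b=\sigma_Kh$ the *effective bandwidth*. The symbol $\|\cdot\|$ denotes the $L_2$ norm, over a period for spectra and over the line for kernels, and $|S|$ is the Lebesgue measure of a set $S$.

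The Epanechnikov kernel $K_E(x)=\frac34(1-x^2)_+$ minimizes $\sigma_K\|K\|^2$, and the minimum is $J_0=3/(5\sqrt5)$ [9]. Bohman's kernel with unit variance, and its characteristic function, are

$$K_B(x)=\frac{4\cos^2(\pi x/2)}{\pi^2(1-x^2)^2},\qquad \phi_B(t)=\frac{(\pi-|t|)\cos t+\sin|t|}{\pi}\,\mathbf 1_{\{|t|\le\pi\}}.$$

We will use the fact that

$$0<\phi_B(\pi-u)=\frac1\pi\int_0^uz\sin z\,dz\le\frac{u^3}{3\pi},\qquad 0<u\le\pi. \tag{1}$$

## III. Repeatedly Sharpened Periodograms

A *schedule* is a vector $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_m)\in[0,1]^m$, with $m\ge0$. Define

$$\tilde I_0=I,\qquad \tilde I_r=\tilde I_{r-1}+\alpha_r(I-W\tilde I_{r-1}),\qquad \tilde f=W\tilde I_m .$$

For $m=1$ this is the construction of [17]. Put $\alpha_0=1$, and call $A=\sum_{r=0}^m\alpha_r$ the *total amount of sharpening*. Since $I-W\tilde I_r=(1-\alpha_rW)(I-W\tilde I_{r-1})$,

$$\tilde f=P(W)I,\qquad P(u)=1-\prod_{r=0}^m(1-\alpha_ru).$$

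Thus $\tilde f$ has lag window $\lambda_k=P(\phi(hk))$. Lemma 1 below shows that, at a given effective bandwidth, the kernel enters the leading term of the risk only through

$$J_{\boldsymbol\alpha}(K)=\frac{\sigma_K}{2\pi}\int_{-\infty}^\infty P(\phi(t))^2\,dt. \tag{2}$$

This quantity is finite and does not change when $K$ is rescaled. Let $J^{\rm opt}_{\boldsymbol\alpha}=\inf_KJ_{\boldsymbol\alpha}(K)$. A kernel attaining the infimum is *optimal*, and $J^{\rm opt}_{\boldsymbol\alpha}/J_{\boldsymbol\alpha}(K)$ is the *efficiency* of $K$. For $A=1$ this is Epanechnikov's problem. In general $P^2$ is not convex, and the classical argument does not apply.

For one step, (2) equals $\sigma_K\|(1+\alpha)K-\alpha K*K\|^2$, in agreement with the usual constant for twicing [15]. The variance formula [17, Eq. (10)] has $(1+\alpha)^2\|K\|^2$ in place of this squared norm. Its derivation omits the fluctuation of the pilot estimate, which is of the same order as the retained term. The correction matters here, because under that formula $K_E$ would remain optimal for every $\alpha$.

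## IV. Implementation Issues

The kernel $K_B$ has unbounded support, but its lag window is finite. The corresponding estimator is computed as follows.

1) Choose $b$ and a schedule.
2) Compute $\hat\gamma_k$ for $|k|<\min(N,\pi/b)$.
3) Set $\lambda_k=P(\phi_B(bk))$.
4) Return $\tilde f(\omega)=(2\pi)^{-1}\sum_k\lambda_k\hat\gamma_ke^{-ik\omega}$.

Here $0\le\lambda_k\le1$, and further sharpening introduces no new lags. By Parseval's identity, for every sample size and schedule, the integrated variance is at most that of the periodogram truncated at lag $\pi/b$.

## V. Theoretical Properties

We begin by justifying the criterion. Let $p$ be the number of indices $0\le r\le m$ with $\alpha_r=1$, and let $\beta=\prod_{r:\alpha_r<1}(1-\alpha_r)$. The following assumptions are needed only in Lemma 1:

A1) the series is Gaussian and $\sum_kk^{4p}\gamma_k^2<\infty$;

A2) the schedule and kernel are fixed, and $K$ has bounded variation;

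A3) $h\to0$ and $Nh\to\infty$ as $N\to\infty$.

*Lemma 1:* Under A1)–A3),

$$E\|\tilde f-f\|^2=\beta^2\Big(\frac{b^2}2\Big)^{2p}\|f^{(2p)}\|^2+\frac{2\pi\|f\|^2}{Nb}J_{\boldsymbol\alpha}(K)+o\Big(b^{4p}+\frac1{Nb}\Big).$$

This is a standard lag-window calculation. The leading terms depend on $K$ and $N$ only through $J_{\boldsymbol\alpha}(K)/N$, so efficiency has its usual meaning as a ratio of sample sizes.

Our first theorem treats a fixed schedule. Write $P(u)P'(u)=A^2u+\sum_{r\ge2}c_ru^r$.

*Theorem 1:* The following hold for every schedule.

a) An optimal kernel exists. Every optimal kernel, scaled to unit variance, has a Lipschitz version with compact support that satisfies, for some constant $a$,

$$A^2K(x)=\Big\{a-\tfrac14J^{\rm opt}_{\boldsymbol\alpha}x^2-\sum_{r\ge2}c_rK^{*r}(x)\Big\}_+ . \tag{3}$$

b) If $A>1$, then $K_E$ is not optimal.

c) The optimal constant satisfies

$$J^{\rm opt}_{\boldsymbol\alpha}\ge J_0+\frac1\pi\int_0^{\pi/2}\{P(\cos\theta)^2-\cos^2\theta\}\,d\theta. \tag{4}$$

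For large $A$, the integrand in (2) is near one or larger wherever $|\phi|$ is well above $1/A$. A kernel might keep this set small by making $\phi$ tiny on many scattered intervals. The next theorem limits what any such arrangement can gain.

*Theorem 2:* There is an absolute constant $C$ with the following property. Let $X$ be a symmetric random variable with $EX^2=1$ and characteristic function $\phi$, and put $\Omega_\epsilon=\{t>0:|\phi(t)|>\epsilon\}$. Then, for every $\epsilon\ge0$,

$$|\Omega_\epsilon\cap(0,\pi]|+\tfrac56\,|\Omega_\epsilon\cap(\pi,\infty)|\ \ge\ \pi-C\epsilon^{1/3}. \tag{5}$$

Moreover, $|\Omega_0|=\pi$ only if $\phi=\phi_B$.

By (1), Bohman's kernel has $|\Omega_\epsilon|\le\pi-(3\pi\epsilon)^{1/3}$ for $\epsilon\le1$. Hence neither the constant $\pi$ nor the exponent $1/3$ on the right of (5) can be increased. We now state the main result.

*Theorem 3:* There is an absolute constant $C'$ such that, for every schedule,

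$$1-C'A^{-1/3}\ \le\ J^{\rm opt}_{\boldsymbol\alpha}\ \le\ J_{\boldsymbol\alpha}(K_B)\ \le\ 1-\tfrac12A^{-1/3}. \tag{6}$$

In particular, $\sup_{\boldsymbol\alpha}J^{\rm opt}_{\boldsymbol\alpha}/J_0=5\sqrt5/3$, and $K_B$ has efficiency $1-O(A^{-1/3})$. The efficiency of $K_B$ also exceeds $1/2$ for every schedule.

Finally, no other kernel is efficient in the limit.

*Theorem 4:* Let $\boldsymbol\alpha_n$ be schedules whose totals $A_n$ tend to infinity.

a) Fix a kernel $K$. If $\phi$ takes a negative value, then $J_{\boldsymbol\alpha_n}(K)$ grows at least exponentially in $A_n$. Otherwise

$$J_{\boldsymbol\alpha_n}(K)\to\frac{\sigma_K}{2\pi}\,|\{t:\phi(t)>0\}|.$$

The limit exceeds $1$ unless $K$ is a rescaling of $K_B$. The efficiency of every compactly supported kernel tends to zero.

b) If the kernels $K_n$ have unit variance and $\limsup_nJ_{\boldsymbol\alpha_n}(K_n)\le1$, then $\|K_n-K_B\|\to0$. This applies in particular to optimal kernels of unit variance.

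## VI. Numerical Values

For $|x|\le2$,

$$K_E*K_E(x)=\tfrac35-\tfrac34x^2+\tfrac38|x|^3-\tfrac3{160}|x|^5. \tag{7}$$

Integration gives $K_E^{*3}(0)=1269/2560$ and $K_E^{*4}(0)=167/385$. For one step with parameter $\alpha$, (2) and (4) then give, with coefficients rounded,

$$J_\alpha(K_E)=0.2683+0.0933\alpha+0.0189\alpha^2,$$

$$J^{\rm opt}_\alpha\ge0.2683+0.0756\alpha+0.0131\alpha^2 .$$

The efficiency of $K_E$ therefore exceeds $0.93$ for all $\alpha\in[0,1]$. One full step multiplies its variance by $1.42$, where the formula in [17] gives $4$.

Table I compares three kernels. The kernel used in [17] is a good choice for a single step. The advantage of $K_B$ arises under repeated sharpening.

**TABLE I.** Values of $J_{\boldsymbol\alpha}(K)$

| Kernel | No sharpening | One full step | Limit as $A\to\infty$ |
|---|---|---|---|
| Epanechnikov | 0.268 | 0.381 | $\infty$ |
| Gaussian | 0.282 | 0.407 | $\infty$ |
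| Bohman | 0.293 | 0.420 | 1 |
| Optimal for the schedule | 0.268 | between 0.357 and 0.381 | 1 |

## VII. Concluding Remarks

Sharpening links two classical kernels that were derived from different criteria. The optimal kernel is Epanechnikov's when there is no sharpening, and it tends to Bohman's as sharpening grows. The optimal variance constant stays below $1$ and approaches it at the rate $A^{-1/3}$.

These statements compare leading risk terms, with $N\to\infty$ taken first. They do not cover schedules that grow with $N$, or signed underlying kernels. Our constant $C'$ is large, so (4) is the more useful lower bound for a few steps. We have not determined whether the optimal kernel for a fixed schedule is unique, or whether $A^{1/3}(1-J^{\rm opt}_{\boldsymbol\alpha})$ converges.

## Appendix: Proofs

We first record some elementary facts. For $0\le u\le1$,

$$\max(u,\,1-e^{-Au})\le P(u)\le\min(1,Au),\qquad -P(-u)\ge(1+u)^A-1\ge Au. \tag{8}$$

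The second chain uses $1+\alpha u\ge(1+u)^\alpha$ for $\alpha\in[0,1]$. It follows that

$$|P(u)|\ge\max\big(|u|,\,1-e^{-A|u|}\big),\qquad |u|\le1. \tag{9}$$

If $X$ is symmetric with $EX^2=1$, then $t\mapsto e^{itX}$ is a curve of unit speed on the unit sphere of $L_2$. Its angle with the constant $1$ is $\arccos\phi(t)$. Thus

$$\theta(t)=\arccos\phi(t)\ \text{ is 1-Lipschitz, and }\theta(0)=0. \tag{10}$$

*Proof of Lemma 1:* With $\nu_k=(1-|k|/N)_+$, Parseval's identity gives

$$2\pi E\|\tilde f-f\|^2=\sum_k(1-\lambda_k\nu_k)^2\gamma_k^2+\sum_{|k|<N}\lambda_k^2\,\mathrm{Var}(\hat\gamma_k).$$

The $\lambda_k$ are uniformly bounded, so the sequence $\lambda_k(1-\nu_k)\gamma_k$ has $\ell_2$ norm $O(1/N)$. Also $0\le1-\phi(t)\le\sigma_K^2t^2/2$, and $1-\phi(t)\sim\sigma_K^2t^2/2$ as $t\to0$. By dominated convergence, the first sum is

$$\beta^2(b^2/2)^{2p}\sum_kk^{4p}\gamma_k^2+o\{b^{4p}+(Nb)^{-1}\}.$$

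For a Gaussian series,

$$N\,\mathrm{Var}(\hat\gamma_k)=\sum_j\Big(1-\frac{|j|+|k|}N\Big)_+(\gamma_j^2+\gamma_{j+k}\gamma_{j-k}).$$

Since $\sum_j|\gamma_j|<\infty$, the products $\gamma_{j+k}\gamma_{j-k}$ contribute $O(1/N)$ to the second sum. Bounded variation gives $P(\phi(t))^2=O\{(1+t^2)^{-1}\}$. Dominated convergence of Riemann sums then shows that the remaining part is

$$\frac{1+o(1)}{Nh}\sum_j\gamma_j^2\int P(\phi(t))^2dt .$$

The lemma follows from $\sum\gamma_j^2=2\pi\|f\|^2$ and $\sum k^{4p}\gamma_k^2=2\pi\|f^{(2p)}\|^2$. ∎

*Proof of Theorem 1:* a) Take a minimizing sequence with unit variances. A subsequence converges weakly to a symmetric law with variance $\tau^2\le1$ and characteristic function $\phi$. Fatou's lemma gives $\int P(\phi)^2\le2\pi J^{\rm opt}_{\boldsymbol\alpha}$. By (9), $\phi\in L_2$, so the law has a square integrable density $K$. Then $J_{\boldsymbol\alpha}(K)\le\tau J^{\rm opt}_{\boldsymbol\alpha}$, and $K$ is optimal.

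Now let $K$ be any optimal kernel with unit variance, and put

$$D(x)=A^2K(x)+\sum_{r\ge2}c_rK^{*r}(x)+\tfrac14J^{\rm opt}_{\boldsymbol\alpha}x^2 .$$

For another kernel $L$, consider (2) along $(1-s)K+sL$. The integral is a polynomial in $s$, and the variance is $1+s(\sigma_L^2-1)$. By Plancherel's identity, the right derivative at $s=0$ is $2\int D(L-K)$, which must be nonnegative.

Put $a=\int DK$. Taking $L$ uniform on bounded symmetric sets shows that $D\ge a$ almost everywhere. Hence $D=a$ almost everywhere on $\{K>0\}$, and these two facts give (3). The functions $K^{*r}$, $r\ge2$, are bounded and continuous, and $J^{\rm opt}_{\boldsymbol\alpha}\ge J_0>0$ by (9). So the right side of (3) is continuous with compact support.

For the Lipschitz property, write $\Delta g=g(\cdot+\delta)-g$ with $|\delta|\le1$, and put $c=\sum_{r\ge2}|c_r|$. Equation (3) and compact support give

$$A^2\|\Delta K\|_\infty\le O(|\delta|)+c\,\|\Delta(K*K)\|_\infty .$$

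Split $K=K_1+K_2$, where $K_1$ is smooth with compact support and $c\|K_2\|_1\le\frac12$. The last term is then at most $O(|\delta|)+\frac12\|\Delta K\|_\infty$. Since $A\ge1$, we get $\|\Delta K\|_\infty=O(|\delta|)$.

b) If $A>1$, then $c_2=-3A\sum_{0\le i<j\le m}\alpha_i\alpha_j\ne0$. The characteristic function of $K_E$ is $O(t^{-2})$, so $K_E^{*r}$ has four continuous derivatives for $r\ge3$. Near zero, $K_E$ is a positive polynomial. If its rescaling satisfied (3), then $K_E*K_E$ would have four derivatives at zero, contrary to (7).

c) Take $\sigma_K=1$ and put $\Psi(\theta)=P(\cos\theta)^2-\cos^2\theta$, which is nonnegative by (9). The Riemann–Lebesgue lemma gives $\theta(t)\to\pi/2$. By (10),

$$\pi\{J_{\boldsymbol\alpha}(K)-\|K\|^2\}=\int_0^\infty\Psi(\theta(t))\,dt\ge\lim_{T\to\infty}\int_0^T\Psi(\theta(t))\,\theta'(t)\,dt=\int_0^{\pi/2}\Psi(\theta)\,d\theta .$$

Since $\|K\|^2\ge J_0$, this proves (4). ∎

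*Proof of Theorem 2:* The proof combines periodization, a classical tool for such problems [2], with averaging over lattices, in the spirit of the Minkowski–Hlawka theorem. The main work is to make periodization tolerate errors of size $\epsilon$.

We may assume $0<\epsilon<1$. The case $\epsilon=0$ follows by a limit, and $\epsilon\ge1$ is trivial if $C\ge\pi$. Define the closed set

$$Z=\{\ell\in[\pi/2,\pi]:\ |\phi(j\ell)|\le\epsilon\text{ for all integers }j\ge1\}.$$

Steps 1–3 show that $|Z|=O(\epsilon^{1/3})$, and Step 4 deduces (5).

*Step 1: A pointwise inequality.* For all real $y$,

$$\pi^2\le y^2+2y\sin y+12(1+\cos y). \tag{11}$$

By symmetry, take $y=\pi+u$ with $u\ge-\pi$. Then

$$y^2+2y\sin y-\pi^2=2\pi(u-\sin u)+(u-\sin u)^2-\sin^2u,$$

and $\sin^2u\le2(1-\cos u)$. This settles $u\ge0$. For $u=-z\in[-\pi,0]$, we also use $z-\sin z\le\frac\pi2(1-\cos z)$. The difference of these two sides vanishes at $0$ and $\pi$, and its derivative $\sin z\,\{\pi/2-\tan(z/2)\}$ is first positive and then negative. Since $\pi^2+2<12$, (11) follows.

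*Step 2: Periodic test functions.* For $\kappa\ge1$, put

$$v(y)=1+\kappa(1+\cos y),\qquad q=1/v,\qquad w=1/v^2 .$$

The means of $q$ and $w$ over a period are $\bar q=(1+2\kappa)^{-1/2}$ and $\bar w=(1+\kappa)(1+2\kappa)^{-3/2}$. Thus $\bar q/\bar w\le2$ and $1/\bar w\le4\sqrt\kappa$.

Expanding $q(\pi+u)$ in powers of $\cos u$ shows that its cosine coefficients are nonnegative and sum to $q(\pi)=1$. The same then holds for $w(\pi+u)$. So the cosine coefficients of $q$, and those of $w$, have absolute sum $1$. Write $w(y)=\bar w+\sum_{j\ge1}w_j\cos jy$. Positivity of $w$ gives $|w_j|\le2\bar w$.

From $v\ge1$, $|v''|\le\kappa$ and $(v')^2\le2\kappa v$, we get $|q''|\le5\kappa w$ and $|w''|\le14\kappa w$. Define

$$Q(\ell)=\frac{Eq(\ell X)}{\bar w},\qquad R(\ell)=\frac{Ew(\ell X)}{\bar w},\qquad M(\ell)=\frac{E\{X^2w(\ell X)\}}{\bar w},$$

$$G(\ell)=-\frac1{\bar w}\sum_{j\ge1}\frac{w_j}{j^2}\,\phi(j\ell).$$

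Since $EX^2=1$, the functions $Q,R,G$ are twice continuously differentiable, with

$$G''=M-1,\qquad |Q''|\le14\kappa M,\qquad |R''|\le14\kappa M. \tag{12}$$

At every point of $Z$, the coefficient bounds give

$$|G|\le4\epsilon,\qquad |Q-\bar q/\bar w|\le4\sqrt\kappa\,\epsilon,\qquad |R-1|\le4\sqrt\kappa\,\epsilon. \tag{13}$$

Multiply (11) by $w(y)$, and use $q'=\kappa w\sin y$ and $\kappa(1+\cos y)w\le q$. Setting $y=\ell X$ and taking expectations yields

$$\pi^2R(\ell)\le\ell^2M(\ell)+\frac{2\ell}\kappa Q'(\ell)+\frac{12}\kappa Q(\ell). \tag{14}$$

*Step 3: The set $Z$ is small.* Let $\delta>0$, and let $U\subset[\pi/2,\pi-150\delta]$ be a nonempty interval of length at most $\delta$. In particular, $\delta<1/90$. We claim that

$$|Z\cap U|\le3s,\qquad s=\sqrt{\epsilon/\delta}. \tag{15}$$

Suppose not. Choosing points from left to right, we find $\ell_1<\ell_2<\ell_3<\ell_4$ in $Z\cap U$ with consecutive gaps at least $s$. Then $s\le\delta$, so $\epsilon\le\delta^3$. Take $\kappa=1/\delta$.

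By (13) and the mean value theorem, there are $\ell_-\in(\ell_1,\ell_2)$ and $\ell_+\in(\ell_3,\ell_4)$ with $|G'(\ell_\pm)|\le8\epsilon/s$. The interval $V=[\ell_-,\ell_+]$ has length between $s$ and $\delta$. By (12), the average of $M$ over $V$ is at most $1+16\epsilon/s^2=1+16\delta$. Therefore

$$\int_VM\le2\delta,\qquad M(\ell_*)\le1+16\delta\quad\text{for some }\ell_*\in V.$$

Next apply the mean value theorem on $[\ell_2,\ell_3]\subset V$. Each of $|Q'|$ and $|R'|$ is at most $8\sqrt\kappa\,\epsilon/s=8\sqrt\epsilon\le1$ at some point of that interval. By (12), both are at most $1+14\kappa\cdot2\delta=29$ throughout $V$.

Since $4\sqrt\kappa\,\epsilon\le\delta$, comparison with the values at $\ell_2$ gives

$$R(\ell_*)\ge1-30\delta,\qquad Q(\ell_*)\le2+30\delta\le3 .$$

Inserting these bounds in (14) at $\ell_*$, we obtain

$$\pi^2-\ell_*^2\le(46\pi^2+58\pi+36)\,\delta<675\,\delta .$$

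As $\pi+\ell_*>4.5$, this forces $\pi-\ell_*<150\delta$, contrary to $\ell_*\in U$. Thus (15) holds.

For $\eta_i=2^{-i}\pi$, $i\ge2$, split $[\pi-2\eta_i,\pi-\eta_i]$ into 150 intervals of length $\delta=\eta_i/150$. By (15),

$$|Z|\le\sum_{i\ge2}\min\big\{\eta_i,\ 450\sqrt{150\epsilon/\eta_i}\big\}\le C_1\epsilon^{1/3}, \tag{16}$$

with $C_1$ absolute. Here we use the first entry when $\eta_i\le\epsilon^{1/3}$ and the second otherwise. Both resulting sums are geometric.

*Step 4: Averaging over $\ell$.* If $\ell\in[\pi/2,\pi]\setminus Z$, then $j\ell\in\Omega_\epsilon$ for some $j\ge1$. Hence

$$\frac\pi2-|Z|\le\sum_{j\ge1}\frac1j\,\big|\Omega_\epsilon\cap[j\pi/2,j\pi]\big|=\int_{\Omega_\epsilon}S(t)\,dt,\qquad S(t)=\sum_{t/\pi\le j\le2t/\pi}\frac1j .$$

We have $S=0$ on $(0,\pi/2)$ and $S=1$ on $(\pi/2,\pi)$. For $(i-1)\pi<t<i\pi$ with $i\ge2$, we have $S(t)\le\sum_{j=i}^{2i-1}1/j$. This sum decreases in $i$ and equals $5/6$ at $i=2$. Consequently

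$$|\Omega_\epsilon\cap(\pi/2,\pi]|+\tfrac56|\Omega_\epsilon\cap(\pi,\infty)|\ge\frac\pi2-|Z| .$$

By (10), $\phi(t)\ge\cos t$ on $[0,\pi/2]$. So $|\Omega_\epsilon\cap(0,\pi/2]|\ge\arccos\epsilon\ge\frac\pi2(1-\epsilon)$. Adding these two bounds and using (16) proves (5).

*Step 5: Equality.* If $|\Omega_0|=\pi$, then (5) with $\epsilon=0$ gives $|\Omega_0\cap(\pi,\infty)|=0$. Thus $\phi$ vanishes for $|t|\ge\pi$, and $X$ has a smooth density $K$. We are now in Bohman's setting [3], and we include the uniqueness argument for completeness.

The function $F(t)=\sum_{j\in\mathbb Z}(-1)^j\phi(t+j\pi)$ is twice continuously differentiable, with $F(0)=1$ and $F''(0)=-1$. Its Fourier coefficients are $2K(k)\ge0$ at odd $k$ and zero at even $k$. So $F$ is the characteristic function of a symmetric law on the odd integers with variance one. Hence $F(t)=\cos t$, and $K(k)=0$ for odd $|k|\ge3$. Nonnegativity gives $K'(k)=0$ at those points too.

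The odd function $H(t)=\sum_j(-1)^j(t+j\pi)\phi(t+j\pi)$ has Fourier coefficients $2iK'(k)$ at odd $k$ and zero at even $k$. Thus $H(t)=c\sin t$ for some $c$. On $[0,\pi]$, the two identities read

$$\phi(t)-\phi(t-\pi)=\cos t,\qquad t\phi(t)-(t-\pi)\phi(t-\pi)=c\sin t .$$

They give $\pi\phi(t)=(\pi-t)\cos t+c\sin t$. Finally, $\phi'(0)=0$ forces $c=1$, so $\phi=\phi_B$. ∎

*Proof of Theorem 3:* Take any kernel with $\sigma_K=1$. Let $\mu$ be the probability law on $(0,\infty)$ with distribution function $(1-e^{-z})^2$. By (9), Fubini's theorem and (5),

$$J_{\boldsymbol\alpha}(K)\ge\frac1\pi\int_0^\infty\big(1-e^{-A|\phi(t)|}\big)^2dt=\frac1\pi\int|\Omega_{z/A}|\,\mu(dz)\ge1-\frac{C}{\pi A^{1/3}}\int z^{1/3}\mu(dz).$$

This is the lower bound in (6).

For the upper bound, put $u_0=(3\pi/A)^{1/3}<\pi$. By (1) and (8),

$$J_{\boldsymbol\alpha}(K_B)\le\frac1\pi\int_0^\pi\min\{1,(u/u_0)^6\}\,du=1-\frac{6u_0}{7\pi}\le1-\tfrac12A^{-1/3}.$$

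For the last assertion, note that $\sin(u/2)-\phi_B(\pi-u)$ vanishes at $u=0$ and $u=\pi$. Its derivative $\cos(u/2)\{\frac12-(2u/\pi)\sin(u/2)\}$ is first positive and then negative. Thus $\phi_B(t)\le\cos(t/2)$ on $[0,\pi]$. Since $P$ increases on $[0,1]$,

$$J_{\boldsymbol\alpha}(K_B)\le\frac2\pi\int_0^{\pi/2}P(\cos\theta)^2d\theta<2J^{\rm opt}_{\boldsymbol\alpha}.$$

The final inequality follows from (4) and $J_0>\frac14$. ∎

*Proof of Theorem 4:* Let $P_n$ be the polynomial of the $n$th schedule.

a) Take $\sigma_K=1$. If $\phi$ is negative somewhere, then $\phi\le-d<0$ on an interval. On that interval $|P_n(\phi)|\ge(1+d)^{A_n}-1$ by (8), which gives exponential growth.

If $\phi\ge0$, then (8) shows that $P_n(\phi)^2$ is bounded by $\mathbf 1_{\{\phi>0\}}$ and converges to it pointwise. With Fatou's lemma, this gives $J_{\boldsymbol\alpha_n}(K)\to|\Omega_0|/\pi$. By Theorem 2, the limit exceeds $1$ unless $K=K_B$.

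If $K$ has compact support, then $\phi$ is entire and its zeros are isolated. In either of the two cases, $J_{\boldsymbol\alpha_n}(K)\to\infty$, while $J^{\rm opt}_{\boldsymbol\alpha_n}<1$.

b) Let $\phi_n$ be the characteristic function of $K_n$. The laws are tight. Consider a subsequential weak limit, with characteristic function $\phi$ and variance $\tau^2\le1$. Along that subsequence, (9) gives $\liminf|P_n(\phi_n(t))|\ge1$ wherever $\phi(t)\ne0$. Fatou's lemma yields $|\{\phi\ne0\}|\le2\pi$, and in particular $\tau>0$.

Theorem 2 applied to $\phi(\cdot/\tau)$ gives $\tau|\{\phi\ne0\}|\ge2\pi$. Therefore $\tau=1$, equality holds, and $\phi=\phi_B$. Every subsequential limit is the same, so $\phi_n\to\phi_B$ pointwise.

Since $\phi_B>0$ on $(-\pi,\pi)$, Fatou's lemma also gives $\liminf\int_{-\pi}^\pi P_n(\phi_n)^2\ge2\pi$. Hence, by (9),

$$\int_{|t|>\pi}\phi_n^2\le2\pi J_{\boldsymbol\alpha_n}(K_n)-\int_{-\pi}^\pi P_n(\phi_n)^2\to0 .$$

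Bounded convergence on $[-\pi,\pi]$ and Plancherel's identity now give $\|K_n-K_B\|\to0$. Optimal kernels satisfy the hypothesis by (6). ∎
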